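# Asymptotically exact inference in a class of invertible bilinear time series models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The distribution of the conditional least-squares estimator is studied in the stationary bilinear model $X_t=\phi X_{t-p}+bX_{t-p}\varepsilon_{t-q}+\varepsilon_t$. The parameter is interior to a compact set on which $b\neq0$ and the residual recursion is invertible. For Gaussian noise, the studentized estimator is proved to be asymptotically standard normal and the likelihood ratio statistic asymptotically chi-square. This holds although the Fisher information is infinite and the observed information admits no deterministic normalization. For noise with a smooth positive density and all moments, the normal law is replaced by an explicit law computed from the residuals. When the density is unknown, a kernel estimator yields confidence intervals of asymptotically exact level. It also yields a randomized estimator that is locally asymptotically minimax when the law of the initial values is held fixed.

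## Contents

1. Introduction
2. General assumptions
3. Conditional least-squares estimation
4. Conditional likelihood and asymptotic distribution
5. Kernel estimator for the noise's density and adaptive inference
6. Some examples

## 1. Introduction

Bilinear models, popularized by Granger and Andersen (1978) and Subba Rao (1981), are among the oldest nonlinear time series models. They are traditionally fitted by minimizing a sum of squared recursive residuals. The distribution of this estimator has remained unknown even for Gaussian noise and a single bilinear term, that is, for

$$X_t=\phi X_{t-p}+bX_{t-p}\varepsilon_{t-q}+\varepsilon_t,\qquad t\in\mathbb Z,\tag{1.1}$$

with known lags $p,q\ge1$ and iid $\varepsilon_t$.

Pham and Tran (1981) prove consistency for $p=q=1$. Liu (1990) obtains asymptotic normality when the gradient of the residuals is square integrable, and verifies this for bounded noise, $\phi=0$ and small $b$. Grahn (1995) and Ling, Peng and Zhu (2015) construct other, root-$n$ consistent estimators which avoid the recursion. The latter authors point out that no general asymptotic theory exists for least squares or maximum likelihood in (1.1).

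Ngatchou-Wandji (2008) treats least squares, likelihood and kernel estimation of the noise density in a class of infinite-memory models. He lists the case $p=2$, $q=1$, $\phi=0$ of (1.1) as a member of that class, and suggests using the kernel estimator for adaptive estimation. His theorems also need moments of the gradient. For Gaussian or Laplace noise these are infinite (Remark 3.1).

We solve the distribution problem for (1.1), for all lags, when $b\ne0$ and the model is stationary and invertible. Let $\hat\psi$ be the least-squares estimator of $\psi_0=(\phi_0,b_0)'$, and $\hat J$ the Gram matrix of the gradient of the residuals. Under the assumptions of Section 2 we prove the following.

- For $\mathcal N(0,\sigma^2)$ noise, $\hat J^{1/2}(\hat\psi-\psi_0)$ converges in law to $\mathcal N(0,\sigma^2\mathrm{Id})$. The usual $t$, Wald and likelihood ratio procedures are valid (Theorem 4.2).
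- For other noise densities, the conditional inference of Fisher (1934) and Pitman (1939), which is exact in a linear regression with fixed design, is asymptotically exact (Theorem 4.1).
- A kernel estimator may replace the density, without asymptotic loss in level or in local minimax risk (Theorems 5.1 and 5.2).

No central limit theorem is used. The series depends mildly on the parameter when the noise is fixed, whereas the residuals are extremely sensitive to it when the series is fixed. Hence there is a ball around $\psi_0$ that is much larger than the estimation error, but on which the studentized error is almost a function of the noise alone. Bayes' formula gives the law of this error averaged over the ball, and therefore its law at $\psi_0$.

Deriving normality from the shape of the likelihood is an idea found in Sweeting (1980) and Le Cam and Yang (2000). Their results require a deterministic normalization of the information, which does not exist here. Kernel estimators were used for conditional inference in linear regression by Ho and Lee (2008). Our bounds on the gradient adapt the large deviation analysis of the area under a random walk excursion (Duffy and Meyn (2014), Perfilev and Wachtel (2018)), from which the linearly decreasing exponential tilt is taken. These bounds agree with the narrow likelihood spike reported by Brunner and Hess (1995).

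Section 2 lists the assumptions. Section 3 gives a linear representation of the estimator, and Section 4 its distribution. Section 5 treats an unknown density, and Section 6 gives examples.

## 2. General assumptions

A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $\mathcal F_t=\sigma(\varepsilon_s,s\le t)$. The positive constants $c,C$ may change from line to line. Put $A_t=\phi_0+b_0\varepsilon_{t-q}$.

$(\mathcal A_1)$ The $\varepsilon_t$ are iid and centered, with variance $\sigma^2$ and all moments finite. They have a positive density $f$, and for some $\nu\geq0$,
$$|\log f(x)-\log f(y)|\le C(1+|x|+|y|)^\nu|x-y|.$$

$(\mathcal A_2)$ $b_0\ne0$ and $E\log|A_0|<0$.

Gaussian, Laplace and logistic laws satisfy $(\mathcal A_1)$. This assumption gives $f(x)\le C(1+|x|)^\nu P(|\varepsilon_0|\ge|x|-1)$. So $f$ is bounded and Lipschitz, and $\int\sqrt f<\infty$.

The convex function $\Lambda(s)=\log E|A_0|^s$ vanishes at $0$, has negative slope there, and tends to infinity. Let $\alpha$ be its positive zero, and define

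$$I=-\int_0^\alpha\Lambda(s)\,ds,\qquad r=\frac q{\gcd(p,q)},\qquad \kappa=\frac1{4rI},\qquad L=\log n,\qquad a=e^{\kappa L^2}.$$

The stationary solution of (1.1) is

$$X_t=\sum_{k\ge0}A_tA_{t-p}\cdots A_{t-(k-1)p}\,\varepsilon_{t-kp}.\tag{2.1}$$

By the Cauchy–Schwarz inequality, the $s$th absolute moments of these terms decay geometrically for small $s>0$. As $X_t$ also has a bounded density, $E\log|X_0|$ is finite.

$(\mathcal A_3)$ The parameter set $\Psi$ is compact and contains $\psi_0$ in its interior. Every $(\phi,b)'\in\Psi$ satisfies $b\ne0$ and $\log|b|+E\log|X_0|<0$.

The last inequality is the usual invertibility condition (Quinn (1982)). We fix $\bar b>\max_\Psi|b|$ that still satisfies it.

The dimension of the parameter is $d=2$. We also allow $\phi_0$ to be known. Then $d=1$, the parameter is $b$, and the first column of the matrix $D$ below is deleted.

The observations are $X_{1-p},\dots,X_n$. For $\vartheta=(\phi,b)'$, define the residuals by

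$$\hat\varepsilon_t(\vartheta)=X_t-\phi X_{t-p}-bX_{t-p}\hat\varepsilon_{t-q}(\vartheta),\quad1\le t\le n,\tag{2.2}$$

with $\hat\varepsilon_t(\vartheta)=0$ for $t\le0$. Let $\hat\psi$ be a measurable global minimizer of $Q_n(\vartheta)=\sum_{t=1}^n\hat\varepsilon_t^2(\vartheta)$ over $\Psi$. Let $\hat\varepsilon\in\mathbb R^n$ be the residual vector at $\hat\psi$, and $\hat G$ its $n\times d$ Jacobian matrix. Put

$$\hat J=\hat G'\hat G,\qquad\hat U=\hat G\hat J^{-1/2},\qquad T_n=\hat J^{1/2}(\psi_0-\hat\psi).$$

A singular $\hat J$ is replaced by the identity. A subscript $t$ on a matrix denotes its $t$th row.

## 3. Conditional least-squares estimation

Write $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)'$. Let $e(\vartheta)$ be the vector given by (2.2) when the recursion starts from the true values $\varepsilon_t$, $t\le0$. Subtracting (1.1) from the recursion gives

$$e(\vartheta)=\varepsilon+D(b)(\vartheta-\psi_0),\qquad\hat\varepsilon(\vartheta)=e(\vartheta)+\iota(b).\tag{3.1}$$

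Here $D_t(b)=-X_{t-p}\{(1,\varepsilon_{t-q})+bD_{t-q}(b)\}$, with $D_t=0$ for $t\le0$, and $\iota$ is the effect of the initial values. With $\Pi_{t,k}=\prod_{j=0}^{k-1}(-X_{t-p-jq})$ and $k_t=\lceil t/q\rceil$,

$$D_t(b)=\sum_{k=1}^{k_t}b^{k-1}\Pi_{t,k}\,(1,\varepsilon_{t-kq}),\qquad\iota_t(b)=-b^{k_t}\Pi_{t,k_t}\varepsilon_{t-k_tq}.\tag{3.2}$$

These quantities are controlled by the stationary, $\mathcal F_{t-1}$-measurable variables

$$\Gamma_t=\sup_{k\ge0}\log(\bar b^k|\Pi_{t,k}|).$$

For a random variable $Y\ge0$, let $\operatorname{ind}Y=\sup\{s:Ee^{s\sqrt Y}<\infty\}$. The square root is subadditive, so the index of a sum of independent variables is at least the smallest of their indices. Without independence, Hölder's inequality shows that $1/\operatorname{ind}$ is subadditive.

**Lemma 3.1.** *Let $(\zeta_j)$ be iid and bounded below. Assume that $\Lambda_\zeta(s)=\log Ee^{s\zeta_0}$ is finite on $[0,s_0]$ and that $I_\zeta=-\int_0^{s_0}\Lambda_\zeta>0$. Let $V$ be the stationary solution of $V_j=(V_{j-1}+\zeta_j)_+$. Then for every $\delta>0$ and all large $M$, the variable*
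$$Y=\sup_{k\ge0}\sum_{j=0}^{k-1}\{(V_{-jr}-M)_+-\delta\}$$
*satisfies $\operatorname{ind}Y\ge2\sqrt{rI_\zeta}$.*

*Proof.* The visits of $V$ to $0$ cut its path into independent cycles. Their lengths have exponential tails, because $\Lambda_\zeta$ takes negative values. For a cycle, let $R$ be the largest of the $r$ sums obtained by adding $(V-M)_+$ at every $r$th position.

Put $S_j=\zeta_1+\dots+\zeta_j$. For $1\le i\le r$, Chernoff's bound with exponent $s_0/N$ gives

$$P\Big(\sum_{j=0}^{N-1}S_{i+jr}>u\Big)\le\exp\Big\{-\frac{s_0u}N+i\Lambda_\zeta(s_0)+r\sum_{j=1}^{N-1}\Lambda_\zeta\Big(\frac{s_0j}N\Big)\Big\}\le C\exp\Big\{-\frac{s_0u}N-\frac{rI_\zeta N}{s_0}\Big\}.$$

For $0<\gamma<1$, the last exponent is at most $-2\sqrt{(1-\gamma)rI_\zeta u}-\gamma rI_\zeta N/s_0$. Summing over $N$ and $i$ shows that $\operatorname{ind}R\ge2\sqrt{rI_\zeta}$. By dominated convergence, $ER<\delta/r$ for large $M$.

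Let $R_0$ belong to the cycle containing the origin, and $R_1,R_2,\dots$ to the preceding cycles. The first of these cycles is length-biased, so $R_0$ obeys the same index bound by Hölder's inequality. Every cycle has length at least one, so

$$Y\le R_0+\sup_{m\ge0}\sum_{i=1}^m(R_i-\delta/r),$$

and the two terms are independent.

We use the theorem of Veraverbeke (1977): if the step of a random walk has mean $-\mu<0$ and a subexponential integrated tail, then the tail of its supremum is equivalent to that integrated tail divided by $\mu$. Fix $0<s<2\sqrt{rI_\zeta}$, and take independent $W_i$ with $P(W_i>u)=e^{-s\sqrt u}$. For large $u_0$, the variables $\max(R_i,W_i1\{W_i>u_0\})$ have mean less than $\delta/r$ and tail equivalent to $e^{-s\sqrt u}$. The theorem applies to them, so the supremum has index at least $s$. $\square$

**Lemma 3.2.** *Under $(\mathcal A_1)$–$(\mathcal A_3)$, $\operatorname{ind}\Gamma_0\ge\kappa^{-1/2}$. In particular, for each $\gamma>0$,*
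$$P(\Gamma_0>\gamma\kappa L^2)\le n^{-\sqrt\gamma+o(1)}.\tag{3.3}$$

*Proof.* For small $\eta,\tau>0$, put

$$\zeta^{(1)}_t=\log(|A_t|+\tau)+\eta,\qquad\zeta_t^{(2)}=\log(1+\tau|\varepsilon_t|)-\eta.$$

Let $I_1,I_2$ be their integrals as in Lemma 3.1, with $s_0=\alpha$ and $s_0=1/\eta$ respectively. As $\tau\to0$, $I_1\to I-\eta\alpha^2/2$ and $I_2\to1/(2\eta)$. Let $V^{(i)}$ be the stationary solution of $V_t^{(i)}=(V^{(i)}_{t-p}+\zeta_t^{(i)})_+$.

The variables $Z_t=\log^+(\tau^2|X_t|)$ satisfy $Z_t\le(Z_{t-p}+\zeta^{(1)}_t+\zeta_t^{(2)})_+$. Iterating, and using stationarity and the negative drift, we get $Z_t\le V^{(1)}_t+V_t^{(2)}$.

Define $\delta>0$ by $\log\bar b+E\log|X_0|=-3\delta$. Choose $M$ as in Lemma 3.1 for both walks, and put $M_1=\tau^{-2}e^{2M}$. Write $X_t=X_t^{[m]}+A_t^{[m]}X_{t-mp}$, where $X^{[m]}_t$ is the sum of the first $m$ terms of (2.1) and $A_t^{[m]}=A_t\cdots A_{t-(m-1)p}$. Set

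$$W_t=\log\{\bar b(|X_t^{[m]}|+M_1|A_t^{[m]}|)\}.$$

As $m\to\infty$, $W_t\to\log|\bar bX_t|$ almost surely, and $Ee^{sW_t}$ stays bounded for small $s>0$. We can therefore fix $m$ with $EW_t<-2\delta$. Since $\log|\bar bX_t|\le W_t+\log^+(|X_{t-mp}|/M_1)$,

$$\log|\bar bX_t|\le(W_t+2\delta)+\sum_{i=1}^2\{(V^{(i)}_{t-mp}-M)_+-\delta\}.$$

Sum this over $t=-p,-p-q,\dots$, and take the supremum of each part separately.

The first part splits into finitely many iid sequences with negative mean and an exponential moment. Its supremum has an exponential tail, hence infinite index.

For each $i$, split the times into residue classes modulo $p$. The classes carry independent copies of the chain, and within a class the chain is read at every $r$th step. By Lemma 3.1, this part has index at least $2\sqrt{rI_i}$.

Thus $1/\operatorname{ind}\Gamma_0\le\sum_i(2\sqrt{rI_i})^{-1}$. Let $\tau\to0$ and then $\eta\to0$. $\square$

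The next lemma gives a matching lower bound in every direction.

**Lemma 3.3.** *Assume $(\mathcal A_1)$–$(\mathcal A_3)$ and let $\eta>0$. With probability $1-O(n^{-c})$, one has $|D(b)v|\ge a^{1-\eta}$ for all $b$ occurring in $\Psi$ and all unit vectors $v$.*

*Proof.* Fix $b$ and $v=(v_1,v_2)'$. The variables $y_t=v_1+v_2\varepsilon_t+bD_t(b)v$ satisfy

$$y_t=v_1+v_2\varepsilon_t-bX_{t-p}y_{t-q}.\tag{3.4}$$

Fix a small $\gamma>0$. We construct a trial of length $O(L)$ that starts at any time $t_0\geq0$ and makes $y$ large. All bounds are uniform in $b$, $v$ and the past.

*Raising the series.* Choose $M\ge1$ with $|b_0|M-|\phi_0|\ge3$, and put $t_1=t_0+q+p\lceil\gamma^2L\rceil$. For $t_0<t\le t_1$, require that $|\varepsilon_t|\in[M,M+1]$ and that $\varepsilon_t$ have the sign of $A_tX_{t-p}$. This has conditional probability at least $n^{-C\gamma^2}$, with $C$ independent of $\gamma$. It forces $|X_{t_1}|\ge n^{\gamma^2}$, and $|A_t|\ge3$ for $t_0+q<t\le t_1+q$.

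*Changing the measure.* Put

$$t_2=t_1+p\lfloor q/p\rfloor,\qquad m=\Big\lfloor\frac{(1-\gamma)\alpha L}{2I}\Big\rfloor,\qquad t_3=t_2+mp.$$

The variables $\xi_j=\log|A_{t_2+jp}|$, $1\le j\le m$, are iid and independent of $\mathcal F_{t_1}$. Let $S_j$ be their partial sums, and $\lambda_j=\alpha(1-j/m)$. Conditionally on $\mathcal F_{t_1}$, define $\tilde P$ by

$$\log\frac{d\tilde P}{dP}=\sum_{j=1}^m\{\lambda_j\xi_j-\Lambda(\lambda_j)\}=\frac\alpha m\sum_{j<m}S_j-\sum_{j=1}^m\Lambda(\lambda_j).\tag{3.5}$$

Under $\tilde P$, the $\varepsilon_t$, $t>t_1$, are independent. Their second moments are bounded, and their densities are at most $L^C$ on $[-L,L]$. We claim that for a large constant $C_1$, the following hold with $\tilde P$-probability tending to one:

1. $\max_j|S_j+(m/\alpha)\Lambda(\lambda_j)|\le L^{3/4}$;
2. $|\varepsilon_t|\le L$ and $|X_t|\ge L^{-C_1}$ for $t_1<t\le t_3$;
3. $|y_t|\ge L^{-C_1}$ for $t_1+p+q<t\le t_3$.

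The tilted mean of $\xi_j$ is the derivative of $\Lambda$ at $\lambda_j$, so $\tilde ES_j=-(m/\alpha)\Lambda(\lambda_j)+O(1)$. The tilted variances are bounded, and Kolmogorov's inequality gives the first property. The second follows from the moment and density bounds, since $X_t-\varepsilon_t$ is $\mathcal F_{t-1}$-measurable.

For the third, condition on $\mathcal F_{t-p-q-1}$. Then $y_t$ is a polynomial in $\varepsilon_{t-p-q},\dots,\varepsilon_t$, of degree bounded in terms of $p$ and $q$. At $\varepsilon_{t-p-q}=-\phi_0/b_0$ and $\varepsilon_{t-p}=0$ we have $X_{t-p}=0$, so $y_t=v_1+v_2\varepsilon_t$. Hence the supremum of $|y_t|$ over $[-L,L]^{p+q+1}$ is at least $1$.

By the Remez inequality of Brudnyi and Ganzburg (1973), a polynomial of degree at most $N$ on a cube of $\mathbb R^k$ has modulus below $u$ times its supremum norm on at most a fraction $4ku^{1/N}$ of the cube. A union bound over $O(L)$ times proves the claim.

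When the three properties hold, (3.5) equals $2mI/\alpha+o(L)=(1-\gamma)L+o(L)$. For small $\gamma$, the whole trial therefore succeeds with conditional $P$-probability at least $n^{-1+\gamma/2}$.

*The effect of a success.* We have $|X_{t_2}|\ge n^{\gamma^2}$ and $S_j\ge-L^{3/4}$. Unfolding (1.1) gives

$$|X_{t_2+jp}|\ge e^{S_j}\big(n^{\gamma^2}-mLe^{L^{3/4}}\big)\ge e^{S_j},\qquad j\le m.$$

By (3.4) and properties 2 and 3,
$$|bX_{t-p}y_{t-q}|\le|y_t|+1+L\le L^C|y_t|.$$
Iterate this along $t\equiv t_2+p\pmod q$. Apart from a bounded number at either end, the factors $X_{t-p}$ include every $X_{t_2+jp}$ with $r\mid j$. All other factors have modulus at least $L^{-C_1}$. At the last such time $t\le t_3$,

$$\log|y_t|\ge\sum_{r\mid j}S_j-O(L\log L)=\frac{m^2I}{r\alpha^2}-o(L^2)=(1-\gamma)^2\kappa L^2-o(L^2).$$

For small $\gamma$, this gives $|D_t(b)v|\ge2a^{1-\eta}$.

*Uniformity.* There is room for $cn/L$ successive trials, so all of them fail with probability at most $\exp(-n^{\gamma/3})$. Take a union bound over an $a^{-3}$-net of pairs $(b,v)$, which has $\exp\{O(L^2)\}$ points. By (3.2) and (3.3), $D(b)$ and $\partial_bD(b)$ are uniformly bounded by $n^Ca^2$ with probability $1-O(n^{-c})$. This extends the bound from the net to all pairs. $\square$

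We now let the true parameter vary. Put

$$B_n=\{\psi:|\psi-\psi_0|\le a^{-1/2}\}.$$

For $\psi\in B_n$, let $X^\psi$ be the series generated with parameter $\psi$ from time $1$ on, **using the same noise and the same values at times $t\le0$**. The statistics of Section 2 and the function $e(\cdot)$ are then computed from $X^\psi$, and $T_n=\hat J^{1/2}(\psi-\hat\psi)$. The following quantities, in contrast, are computed once from $X=X^{\psi_0}$:

$$D=D(b_0),\quad J=D'D,\quad U=DJ^{-1/2},\quad T^\circ=U'\varepsilon,\quad z(x)=\varepsilon+U(x-T^\circ).$$

For a small $\eta>0$, the symbol $O^*(y)$ denotes a quantity of norm at most $ya^{C\eta}$ for large $n$, where $C$ does not depend on $\eta$. Every power of $n$ is $O^*(1)$.

**Theorem 3.1.** *Assume $(\mathcal A_1)$–$(\mathcal A_3)$. For every small $\eta>0$ there are events $E_n$ of probability $1-O(n^{-c})$, not depending on $\psi$, on which the following hold uniformly in $\psi\in B_n$ and $|x|\le n$.*

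(i) *$\hat\psi-\psi=O^*(a^{-1})$, $\hat J^{1/2}=O^*(a)$ and $\hat J^{-1/2}=O^*(a^{-1})$.*

(ii) *The differences $a\hat J^{-1/2}-aJ^{-1/2}$, $\hat U-U$ and $T_n-T^\circ$ are $O^*(a^{-1/2})$. Moreover $|T^\circ|\le|\varepsilon|\le n/2$.*

(iii) *There is a vector $\hat\iota=O^*(1)$, not depending on $x$, such that*
$$e(\hat\psi+\hat J^{-1/2}x)=z(x)+O^*(a^{-1/2}),\qquad\hat\varepsilon+\hat Ux=z(x)+\hat\iota+O^*(a^{-1/2}).$$

(iv) *$U_t=O^*(e^{\Gamma_t}/a)$ for all $t$. Also $U_t=O^*(a^{-1})$ for $t\le L^3$, and $\hat\iota_t=O^*(a^{-1})$ for $t>L^3$.*

*Proof.* Let $E_n$ be the event on which:

- $|\varepsilon|\le n/2$;
- $|\varepsilon_t|$, $|X_t|$, $1/|X_t|$ and $1/|A_t|$ are at most $n^C$ for $-p-q<t\le n$;
- all products $|A_tA_{t-p}\cdots A_{t-kp}|$ with indices in $[1,n]$ are at most $n^C$;
- $e^{\Gamma_t}\le a^{1+\eta}$ for $1\le t\le n$, and $e^{\Gamma_t}\le a^\eta$ for $1\le t\le L^3$;
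- the conclusion of Lemma 3.3 holds.

For large $C$ its probability is $1-O(n^{-c})$. This follows from Markov's inequality, the boundedness of $f$, the identity $E|A_0|^\alpha=1$, and Lemmas 3.2 and 3.3.

On $E_n$, replacing $\psi_0$ by $\psi$ multiplies each $A_t$, and each product of at most $n$ of them, by $1+O^*(a^{-1/2})$. Unfolding the recursion gives $X_t^\psi-X_t=O^*(a^{-1/2})$. Since $1/|X_t|\le n^C$, each $X_t$ and each $\Pi_{t,k}$, $k\le k_t$, is also multiplied by $1+O^*(a^{-1/2})$.

Let $D^\psi$ and $\iota^\psi$ be given by (3.2) for $X^\psi$. Then (3.1) holds for them, with $\psi$ in place of $\psi_0$. Uniformly in $b$,

$$D^\psi(b),\ \partial_bD^\psi(b)=O^*(a),\qquad D^\psi(b)-D(b)=O^*(a^{1/2}).\tag{3.6}$$

In particular, the singular values of $D^\psi(b)$ are at least $a^{1-\eta}/2$.

Both $|\iota^\psi_t(b)|$ and $|\partial_b\iota^\psi_t(b)|$ are at most $n^C(|b|/\bar b)^{k_t}e^{\Gamma_t}$. So they are $O^*(1)$ for all $t$, and $O^*(a^{-1})$ for $t>L^3$. Put $\hat\iota=\iota^\psi(\hat b)$, where $\hat b$ is the last coordinate of $\hat\psi$. Since $D_t=O^*(e^{\Gamma_t})$, (iv) follows.

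We have $|\hat\varepsilon|\le|\hat\varepsilon(\psi)|=O^*(1)$. By (3.1), $D^\psi(\hat b)(\hat\psi-\psi)=O^*(1)$, and thus $\hat\psi-\psi=O^*(a^{-1})$. Differentiating (3.1) and using (3.6) gives

$$\hat G=D+O^*(a^{1/2}).$$

This proves (i). The map $M\mapsto M^{-1/2}$ has Lipschitz constant at most $C\lambda^{-3/2}$ on symmetric matrices with eigenvalues at least $\lambda$. Applying this to $\hat J/a^2$ and $J/a^2$ gives the first two bounds in (ii).

For $\vartheta=\hat\psi+\hat J^{-1/2}x$, we have $\vartheta-\psi=\hat J^{-1/2}(x-T_n)=O^*(a^{-1})$. Hence

$$e(\vartheta)=\varepsilon+\hat G(\vartheta-\psi)+O^*(a^{-1/2})=\varepsilon+\hat U(x-T_n)+O^*(a^{-1/2}).\tag{3.7}$$

The point $\hat\psi$ is interior to $\Psi$, so $\hat U'\hat\varepsilon=0$. Taking $x=0$ in (3.7) then gives $T_n=U'\varepsilon+U'\hat\iota+O^*(a^{-1/2})$. By (iv), $U'\hat\iota=O^*(a^{-1})$. This completes (ii), and (iii) follows from (3.7). $\square$

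**Remark 3.1.** Since $\eta$ is arbitrary, the eigenvalues of $\hat J$ are $\exp\{(2\kappa+o_P(1))L^2\}$. Let $\bar D_t$ be the stationary gradient, obtained by summing over all $k\ge1$ in (3.2) at $b=b_0$. Lemma 3.2 gives $\Gamma_t=o(t)$ almost surely, so $\bar D_t-D_t$ and $\iota_t(b_0)$ decay geometrically. Thus $\operatorname{tr}\hat J$ is equivalent in probability to $\sum_{t\le n}|\bar D_t|^2$, and the ergodic theorem forces $E|\bar D_0|^2=\infty$.

Moreover, no constants $c_n$ make $\operatorname{tr}\hat J/c_n$ bounded away from zero and infinity in probability. Otherwise stationarity would give $c_{2n}=O(c_n)$, and hence polynomial growth along powers of two. The usual route through a martingale central limit theorem is therefore closed.

## 4. Conditional likelihood and asymptotic distribution

From now on, $\eta$ is fixed so small that every term $O^*(a^{-1/10})$ below decreases faster than any power of $n$. Define the random probability density on $\mathbb R^d$

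$$\pi_n(x)\ \propto\ 1\{|x|\le n\}\prod_{t=1}^nf(\hat\varepsilon_t+\hat U_tx).\tag{4.1}$$

Apart from the truncation, this would be the exact density of $T_n$ given the residuals in a linear regression with fixed design (Fraser (1979)). Here the design $\hat U$ depends on the noise.

For a fixed $u\in\mathbb R^d\setminus\{0\}$, put

$$H_n(y)=\int1\{u'(\hat\psi+\hat J^{-1/2}x)\le y\}\,\pi_n(x)\,dx.$$

Let $\pi^\circ(x)\propto1\{|x|\le n\}\prod_tf(z_t(x))$. This density does not depend on $\psi$. Finally, $\bar P$ and $\bar E$ refer to the model in which $\psi$ is uniform on $B_n$ and independent of the noise.

**Lemma 4.1.** *Assume $(\mathcal A_1)$–$(\mathcal A_3)$.*

(i) *On $E_n$, $\pi_n=\pi^\circ\,(1+O^*(a^{-1/2}))$, uniformly in $\psi\in B_n$.*

(ii) *Uniformly over functions $h:\mathbb R^d\to[0,1]$ that may depend measurably on the observations and on $\mathcal F_0$,*
$$\bar Eh(T_n)=\bar E\int h\,\pi_n+O(n^{-c}).$$

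*Proof.* On $E_n$, all the arguments of $f$ are $O^*(1)$, and $\log f$ has Lipschitz constant $O^*(1)$ on that range. We use Theorem 3.1 (iii) and (iv). For $t>L^3$, the $t$th factors of $\pi_n$ and $\pi^\circ$ agree up to a factor $1+O^*(a^{-1/2})$. For $t\le L^3$, both are constant in $x$ to the same precision. Normalizing proves (i).

Given $\mathcal F_0$ and $\psi$, the map from $\varepsilon$ to $(X_1^\psi,\dots,X_n^\psi)$ is a triangular bijection with Jacobian one. The observations therefore have conditional density $\prod_tf(e_t(\psi))$. By Bayes' formula, the density of $T_n$ given $\mathcal F_0$ and the observations is

$$\mu_n(x)\ \propto\ 1\{\hat\psi+\hat J^{-1/2}x\in B_n\}\prod_tf\big(e_t(\hat\psi+\hat J^{-1/2}x)\big).$$

The event $E_n\cap\{|\psi-\psi_0|\le(1-1/n)a^{-1/2}\}$ has $\bar P$-probability $1-O(n^{-c})$. On it, the indicator equals one for all $|x|\le n$, by Theorem 3.1 (i) and (ii). By Theorem 3.1 (iii), $\mu_n$ conditioned on $\{|x|\le n\}$ then equals $\pi^\circ(1+O^*(a^{-1/2}))$.

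This conditioning changes $\mu_n$ in total variation by $\mu_n(|x|>n)$, and

$$\bar E\mu_n(|x|>n)=\bar P(|T_n|>n)\le P(E_n^c).$$

Together with (i), this gives $\bar E\int|\mu_n-\pi_n|=O(n^{-c})$, which implies (ii). $\square$

The next two theorems concern the original stationary series, with the fixed parameter $\psi_0$.

**Theorem 4.1.** *Assume $(\mathcal A_1)$–$(\mathcal A_3)$. There is $c>0$ such that:*

(i) *for every bounded Lipschitz function $g$, $\;Eg(T_n)=E\int g\,\pi_n+O(n^{-c})$;*

(ii) $\displaystyle\sup_{0\le s\le1}\big|P\{H_n(u'\psi_0)\le s\}-s\big|=O(n^{-c})$.

*Proof.* On $E_n$, for every $\psi\in B_n$,
$$g(T_n)=g(T^\circ)+O^*(a^{-1/2}),\qquad\int g\pi_n=\int g\pi^\circ+O^*(a^{-1/2}).$$
The leading terms do not depend on $\psi$. So each of the two expectations in (i) differs by $O(n^{-c})$ from its value under $\bar P$. Lemma 4.1 (ii) now gives (i).

Let $\hat w$ and $w$ be the unit vectors along $\hat J^{-1/2}u$ and $J^{-1/2}u$. Then

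$$H_n(u'\psi)=\pi_n\{x:\hat w'x\le\hat w'T_n\}.$$

If $T_n$ were drawn from $\pi_n$ given the observations, this variable would be exactly uniform on $[0,1]$. By Lemma 4.1 (ii), its distribution function under $\bar P$ is within $O(n^{-c})$ of the uniform one.

On $E_n$ we have $\hat w-w=O^*(a^{-1/2})$. Inside the ball $\{|x|\le n\}$, the half-spaces $\{\hat w'x\le\hat w'T_n\}$ and $\{w'x\le w'T^\circ\}$ thus differ by a set of volume $O^*(a^{-1/2})$. Also $\sup\pi^\circ=O^*(1)$, because $\log\pi^\circ$ has Lipschitz constant $O^*(1)$ on that ball. Therefore, for all $\psi\in B_n$,

$$H_n(u'\psi)=\pi^\circ\{x:w'x\le w'T^\circ\}+O^*(a^{-1/2}).$$

The leading term again does not depend on $\psi$. Comparing a random $\psi$ with $\psi=\psi_0$ proves (ii). $\square$

**Theorem 4.2.** *Assume that the noise is $\mathcal N(0,\sigma^2)$ and that $(\mathcal A_2)$ and $(\mathcal A_3)$ hold. Put $\hat\sigma^2=Q_n(\hat\psi)/n$. Then*

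$$\frac{\hat J^{1/2}(\hat\psi-\psi_0)}{\hat\sigma}\xrightarrow{\mathcal D}\mathcal N(0,\mathrm{Id}),\qquad\frac{u'(\hat\psi-\psi_0)}{\hat\sigma(u'\hat J^{-1}u)^{1/2}}\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad n\log\frac{Q_n(\psi_0)}{Q_n(\hat\psi)}\xrightarrow{\mathcal D}\chi^2_d.$$

*Proof.* On $E_n$ we have $\hat U'\hat\varepsilon=0$ and $\hat U'\hat U=\mathrm{Id}$, so $|\hat\varepsilon+\hat Ux|^2=|\hat\varepsilon|^2+|x|^2$. Hence $\pi_n$ is the $\mathcal N(0,\sigma^2\mathrm{Id})$ density conditioned on $\{|x|\le n\}$. Theorem 4.1 (i) gives $T_n\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2\mathrm{Id})$.

Moreover $H_n(u'\psi_0)=\Phi(\hat w'T_n/\sigma)+o_P(1)$, where $\Phi$ is the standard normal distribution function. Theorem 4.1 (ii) then gives $\hat w'T_n/\sigma\xrightarrow{\mathcal D}\mathcal N(0,1)$.

By Theorem 3.1 and the bound on $\partial_b\iota$ in its proof,
$$\hat\varepsilon(\psi_0)=\varepsilon+\iota(b_0)=\hat\varepsilon+\hat UT_n+O^*(a^{-1/2}).$$
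Thus $Q_n(\psi_0)-Q_n(\hat\psi)=|T_n|^2+o_P(1)$. By Remark 3.1, $|\iota(b_0)|$ is almost surely bounded in $n$. So $Q_n(\psi_0)/n\to\sigma^2$, and $\hat\sigma^2\to\sigma^2$ in probability. The three limits follow. $\square$

## 5. Kernel estimator for the noise's density and adaptive inference

The density (4.1) involves $f$. We replace it by a residual kernel estimator of the kind studied by Ngatchou-Wandji (2008), lowered slightly so that it stays below $f$.

Let $K$ be a Lipschitz probability density with compact support. With $h_n=n^{-1/4}$ and $\tau_n=n^{-1/5}$, put

$$f_n(x)=\frac1{nh_n}\sum_{t=1}^nK\Big(\frac{x-\hat\varepsilon_t}{h_n}\Big),\qquad\hat f=(f_n-\tau_n)_+.$$

Keep only the influential times $\mathcal S_n=\{t:|\hat U_t|\ge\exp(-L^{3/2})\}$, and define

$$\hat\pi_n(x)\ \propto\ 1\{|x|\le n\}\prod_{t\in\mathcal S_n}\hat f(\hat\varepsilon_t+\hat U_tx).$$

If the right side has zero integral, let $\hat\pi_n$ be uniform on the ball. Define $\hat H_n$ as $H_n$, with $\hat\pi_n$ in place of $\pi_n$. Neither $f$ nor $\kappa$ enters this construction.

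**Theorem 5.1.** *Assume $(\mathcal A_1)$–$(\mathcal A_3)$. There are events $E_n^1\subset E_n$ of probability $1-O(n^{-c})$ on which $\int|\hat\pi_n-\pi_n|\le n^{-c}$ for all $\psi\in B_n$. For $0<\gamma<1$, the interval*
$$\{y:\gamma/2\le\hat H_n(y)\le1-\gamma/2\}$$
*contains $u'\psi_0$ with probability $1-\gamma+O(n^{-c})$. Its length is at most $\exp\{-(\kappa+o_P(1))(\log n)^2\}$.*

*Proof.* Let $\mathcal S^*=\{1\le t\le n:\Gamma_t>0.9\kappa L^2\}$. By (3.3), $E\,\#\mathcal S^*\le n^{0.06}$ for large $n$. On $E_n$, Theorem 3.1 gives $U_t=O^*(a^{-1/10})$ for $t\notin\mathcal S^*$. If in addition $t>L^3$, it gives $\hat\varepsilon_t-\varepsilon_t=O^*(a^{-1/10})$.

With probability $1-O(n^{-c})$, we have $\#\mathcal S^*\le\sqrt n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with such a probability the empirical distribution function of $\varepsilon_1,\dots,\varepsilon_n$ is also within $L/\sqrt n$ of the true one. Integration by parts then yields

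$$\sup|f_n-f|\le C\Big(h_n+\frac L{\sqrt n\,h_n}+\frac{\sqrt n+L^3}{nh_n}\Big)+O^*(a^{-1/10})\le\tau_n.$$

Hence $1-g_n\le\hat f/f\le1$, where $g_n=\min(1,2\tau_n/f)$.

The product of the factors of (4.1) with $t\notin\mathcal S_n$ is constant in $x$, up to a factor $1+O(n^{-1})$. For $t>L^3$ this holds because their arguments are $O(n)$ and move by at most $n\exp(-L^{3/2})$. For $t\le L^3$ it was shown in Lemma 4.1.

Put $\omega(v)=\min\{1,|v|\exp(L^{3/2})\}$ and

$$\Delta_n(x)=\min\Big\{1,\sum_{t=1}^n\omega(\hat U_t)\,g_n(\hat\varepsilon_t+\hat U_tx)\Big\}.$$

The product of the ratios $\hat f/f$ over $\mathcal S_n$ lies between $1-\Delta_n(x)$ and $1$. Therefore

$$\int|\hat\pi_n-\pi_n|\le2\int\Delta_n\pi_n+O(n^{-1}).\tag{5.1}$$

Define $\Delta^\circ$ in the same way from $U_t$ and $z_t(x)$. It does not depend on $\psi$. On $E_n$ we have $\Delta_n=\Delta^\circ+O^*(a^{-1/2})$ on the ball. Since $z(T^\circ)=\varepsilon$, we also have

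$$\Delta_n(T_n)\le\sum_{t\in\mathcal S^*}g_n(\varepsilon_t)+O^*(a^{-1/10}).$$

The event $\{t\in\mathcal S^*\}$ is independent of $\varepsilon_t$. The expectation of this sum is thus

$$E\,\#\mathcal S^*\int\min(f,2\tau_n)\le n^{0.06}\sqrt{2\tau_n}\int\sqrt f=O(n^{-0.04}).$$

Lemma 4.1, applied to $h=\Delta_n$, now gives $E[1_{E_n}\int\Delta^\circ\pi^\circ]=O(n^{-c})$. Markov's inequality and (5.1) prove the first assertion, with a smaller $c$.

The coverage follows from Theorem 4.1 (ii). The length is at most $2n|\hat J^{-1/2}u|$, and Remark 3.1 applies. $\square$

We finish with efficiency in the family $(X^\psi)_{\psi\in B_n}$, in which the law of the initial values is fixed. Let $\ell_n:[0,\infty)\to[0,1]$ be nondecreasing, with Lipschitz constant at most $n$. The risk of an estimator $\tilde\psi$ is measured in the metric of the observed information:

$$\mathcal R_\psi(\tilde\psi)=E\,\ell_n\big(|\hat J^{1/2}(\tilde\psi-\psi)|\big).$$

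For a density $\pi$, put $\varrho(v;\pi)=\int\ell_n(|x-v|)\pi(x)\,dx$. Let $\mathcal R_n^*=E\inf_v\varrho(v;\pi_n)$, computed at $\psi_0$.

Let $\lambda_\pi$ be the law with density proportional to $1\{|v|\le n\}\exp\{-L^2\varrho(v;\pi)\}$. Define $\psi_n^*=\hat\psi+\hat J^{-1/2}V$, where $V$ is drawn from $\lambda_{\hat\pi_n}$. The randomization makes the choice of a near-minimizer stable.

**Theorem 5.2.** *Assume $(\mathcal A_1)$–$(\mathcal A_3)$.*

(i) *Every sequence of possibly randomized estimators, even one that uses $f$, satisfies $\sup_{\psi\in B_n}\mathcal R_\psi(\tilde\psi)\ge\mathcal R_n^*-o(1)$.*

(ii) *The estimator $\psi^*_n$, which does not use $f$, satisfies $\mathcal R_\psi(\psi_n^*)=\mathcal R_n^*+o(1)$ uniformly on $B_n$.*

(iii) *For Gaussian noise, (ii) also holds for the least-squares estimator.*

*Proof.* Write $\tilde\psi=\hat\psi+\hat J^{-1/2}\tilde v$, so that the loss is $\ell_n(|T_n-\tilde v|)$. By Lemma 4.1 (ii), the risk averaged over $B_n$ equals

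$$\bar E\varrho(\tilde v;\pi_n)+o(1).\tag{5.2}$$

By Lemma 4.1 (i), $\bar E\inf_v\varrho(v;\pi_n)=\mathcal R_n^*+o(1)$. This proves (i).

On $E_n^1$ we have $L^2\sup_v|\varrho(v;\hat\pi_n)-\varrho(v;\pi^\circ)|\to0$. So the total variation distance between $\lambda_{\hat\pi_n}$ and $\lambda_{\pi^\circ}$ tends to zero, uniformly in $\psi$. Also $T_n=T^\circ+O^*(a^{-1/2})$. The risk of $\psi^*_n$ is therefore constant on $B_n$ up to $o(1)$, and it equals (5.2) with $\tilde v=V$.

The function $\varrho(\cdot\,;\pi^\circ)$ is $n$-Lipschitz. It attains its minimum in the ball $\{|v|\le n\}$, since projecting onto this ball does not increase it. So it is within $L^{-2}$ of its minimum on a fraction at least $n^{-C}$ of the ball. It follows that

$$\lambda_{\pi^\circ}\{v:\varrho(v;\pi^\circ)>\min\varrho(\cdot\,;\pi^\circ)+L^{-1/2}\}\le n^C\exp(1-L^{3/2})\to0.$$

This proves (ii).

For Gaussian noise, $\pi_n$ is symmetric and log-concave on $E_n$. By Anderson (1955), such a density gives a centered ball at least as much mass as any translate of it. Hence $v=0$ minimizes $\varrho(v;\pi_n)$. The risk of $\hat\psi$ is also constant on $B_n$ up to $o(1)$, so (5.2) gives (iii). $\square$

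## 6. Some examples

Consider first the subdiagonal model $X_t=bX_{t-2}\varepsilon_{t-1}+\varepsilon_t$ of Ngatchou-Wandji (2008). If $b_0^2\sigma^2<1$, then $EX_0^2=\sigma^2/(1-b_0^2\sigma^2)$. By Jensen's inequality, $(\mathcal A_2)$ and $(\mathcal A_3)$ hold whenever $b_0$ is interior to a compact set $\Psi\subset\{b:0<2b^2\sigma^2<1\}$. The gradient is computed by $\hat G_t=-X_{t-2}(\hat\varepsilon_{t-1}+\hat b\hat G_{t-1})$, with $\hat G_0=0$. For Gaussian noise, Theorem 4.2 shows that the classical interval

$$\hat b\pm\Phi^{-1}(1-\gamma/2)\,\hat\sigma\Big(\sum_{t=1}^n\hat G_t^2\Big)^{-1/2}$$

has asymptotic level $1-\gamma$. Its length decreases faster than any power of $n$. For Laplace noise, or any unknown density satisfying $(\mathcal A_1)$, the interval of Theorem 5.1 has these two properties.

The choice $p=q=1$ gives the first-order model of Pham and Tran (1981). For Gaussian noise, and under $(\mathcal A_2)$ and $(\mathcal A_3)$, Theorem 4.2 supplies the joint studentized limit law of the least-squares estimator whose consistency they proved.

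**Remark 6.1.** The results concern exactly recorded observations, since the products $\Pi_{t,k}$ also amplify rounding errors. Models with an intercept or several bilinear terms are not covered, nor are non-invertible models. For non-Gaussian noise, Theorem 4.1 approximates the law of $T_n$ and provides an asymptotic pivot, but we do not determine whether $T_n$ itself converges in law.
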